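# The Cost of Removing the Inner Loop in Zero-Sum Linear Quadratic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested Natural Policy Gradient (NPG) solves finite-horizon zero-sum Linear Quadratic (LQ) games by approximating a worst-case disturbance before every controller update. Recently, Wu et al. [1] proved that its last iterate converges linearly and asked for single-loop alternatives. We determine the price of the most direct one, in which both players take simultaneous exact NPG steps of constant size and the disturbance gain starts at zero. We consider time-varying games of horizon $N$ whose data, initial value matrices and inverse concavity margin are bounded independently of $N$. At fixed accuracy and dimension, the nested algorithm needs $O(N^2)$ gradient evaluations on this class. Our main results are two-fold: (i) for every pair of stepsizes in $(0,1/2]$, the single-loop algorithm needs $2^{\Omega(N)}$ iterations on some scalar game, and it needs $2^{2^{\Omega(N)}}$ unless one stepsize is exponentially larger than the other; (ii) without such a separation, the settling time of the continuous-time dynamics can be a tower of exponentials of height $\Omega(N)$. We complement these bounds with upper bounds of the same three orders, which in discrete time require small stepsizes. The lower bounds come from a small overshoot of the slower player, amplified along an unstable solution of the Riccati recursion.

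## 1. Introduction

Zero-sum LQ games model a controller facing an adversarial disturbance. They underlie $\mathcal H_\infty$ control [6] and serve as a test case for competitive reinforcement learning. Policy gradient methods converge globally for the single-agent regulator [5]. In the game, however, a controller can leave the set of *robust* gains, against which the disturbance has a finite best response.

For finite horizons, Zhang et al. [2] avoided this with a nested algorithm. An inner loop approximates the best response, after which the controller takes one natural gradient step. The controllers then remain robust, a property called Implicit Regularization (IR). Wu et al. [1] reduced the model-free version to one inner-loop call per outer iteration and proved last-iterate linear convergence. Their experiments use only ten inner steps, and their conclusion proposes single-loop algorithms as a research direction.

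How far can this reduction go? The natural endpoint is to let each player take one step at a time. This looks harmless over a finite horizon. The last stage is strongly convex-strongly concave, so it converges, after which the preceding stage converges, and so on. The argument is correct and gives a linear asymptotic rate. We show that it conceals an enormous transient.

**Contributions.** We work with exact gradients, constant stepsizes and zero initial disturbance gain. Our class $\mathcal C(\Gamma)$ (Definition 3.1) bounds the game data and the quantities that define the invariant set in [1]. Accuracy is measured by the primal gap used there. Let $\kappa\ge1$ be the ratio of the larger stepsize to the smaller. For an absolute constant $\Gamma$ and all large $N$, we prove the following.

- **No pair of stepsizes in $(0,1/2]$ is efficient** (Theorem 5.6). On a scalar game, simultaneous NPG has gap at least $1/36$ for $2^{N/10}$ iterations. If $\kappa\le2^{N/10}$, this lasts $2^{2^{N/6}}$ iterations, whichever player is faster.
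- **Infinitesimal steps do not help** (Theorem 5.7). If $\kappa\le 2^{N/10}$, the flow can have gap at least $1/36$ after a time given by a tower of height $\lfloor N/4\rfloor$.
- **These orders are attained** (Theorem 5.9). At fixed accuracy and dimension, suitable stepsizes achieve $2^{O(N)}$, and all sufficiently small fixed stepsizes achieve $2^{2^{O(N)}}$. For $\kappa\le2^{N/10}$, the flow settles within a tower of height $O(N)$.
- **An inner loop restarted at zero needs $\Theta(N)$ steps** (Proposition 5.8 and Theorem 5.9). With that many, nested NPG preserves IR and uses $O(N^2)$ gradient evaluations at fixed accuracy and dimension.

**Paper organization.** Section 2 reviews earlier work. Sections 3 and 4 define the games and the algorithms. Section 5 builds the hard games and proves the lower bounds, and Section 6 discusses their scope. The upper bounds are proved in Appendix A.

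## 2. Related work

**Nested methods for zero-sum LQ games.** Nested policy gradient methods were analyzed in [3, 4] for infinite horizons and in [1, 2] for finite horizons. The constants in [1] are suprema over compact sets of gains, so their dependence on $N$ is implicit. Our upper bound for nested NPG combines the monotonicity argument of [2] with the backward structure of the problem. Receding-horizon methods [14, 15] also exploit that structure.

**Single-loop methods.** The closest work is [2, Remark 3.4 and Section 5.4], which reports simulations in which descent-ascent schemes diverge even with very small stepsizes. Infinite-horizon instabilities appear in [7]. Lee [8] studies an infinite-horizon scheme with a separately updated value matrix. He proves convergence when the policies are faster than the value update, and divergence on certain scalar games in the opposite regime. Mazumdar et al. [9] show that policy gradient can avoid equilibria of general-sum games. Our bounds concern a different obstruction, since they apply even where the dynamics provably converge. We know of no earlier lower bound in the horizon for these dynamics.

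**Lower bounds for gradient dynamics.** In smooth nonconvex-strongly concave problems, a timescale separation polynomial in the condition number can replace the inner loop [10]. Recent lower bounds under a Polyak-Łojasiewicz condition [11, 12] are polynomial in the condition number. Li et al. [13] proved exponential lower bounds for softmax policy gradient with a chain of states in which each state delays the next. We borrow the general idea of such a chain. Their delays come from vanishing gradients, whereas ours come from growing gains. Our use of random coefficients to exclude accidental cancellations is in the spirit of smoothed analysis [16].

## 3. Preliminaries

**Notations.** We write $\|\cdot\|$ for the operator norm, $y^-=\max\{-y,0\}$ and $\ln^+y=\ln\max\{1,y\}$. On any other symbol, a superscript $+$ denotes the next iterate. Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=e^{\operatorname{tow}(k)}$.

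**Zero-sum LQ games.** The state $x_h\in\mathbb R^m$ follows
$$x_{h+1}=A_hx_h+B_hu_h+D_hw_h+\xi_h,\qquad 0\le h<N,$$
where $x_0,\xi_0,\xi_1,\dots$ are independent and centered with identity covariance. The players use $u_h=-K_hx_h$ and $w_h=-L_hx_h$, and the weights satisfy $Q_h\succeq0$ and $R^u_h,R^w_h\succ0$. With $\bar A_h=A_h-B_hK_h-D_hL_h$, the value matrices $P_h=P_h(K,L)$ are
$$P_N=Q_N,\qquad P_h=Q_h+K_h^\top R_h^uK_h-L_h^\top R_h^wL_h+\bar A_h^\top P_{h+1}\bar A_h. \tag{3.1}$$
The controller $K$ minimizes $\mathcal G(K,L)=\sum_h\operatorname{Tr}P_h$, and the disturbance $L$ maximizes it.

Maximizing (3.1) backward in $h$ gives
$$P_h(K)=Q_h+K_h^\top R^u_hK_h+(A_h-B_hK_h)^\top\widetilde P_{h+1}(A_h-B_hK_h), \tag{3.2}$$
where $H_h=R_h^w-D_h^\top P_{h+1}(K)D_h$ and $\widetilde P_{h+1}=P_{h+1}(K)+P_{h+1}(K)D_hH_h^{-1}D_h^\top P_{h+1}(K)$. The robust set $\mathcal K$ consists of those $K$ for which every *margin* $H_h$ is positive definite. Each $K\in\mathcal K$ has a unique best response $L(K)$, and $P_h(K,L)\preceq P_h(K,L(K))=P_h(K)$ for all $L$ [2, Lemma 3.3].

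**Definition 3.1.** A game with an initial controller $K^0\in\mathcal K$ belongs to $\mathcal C(\Gamma)$ if, for all $h$,
$$\|A_h\|,\|B_h\|,\|D_h\|,\|P_h(K^0)\|\le\Gamma,\qquad \Gamma^{-1}I\preceq R^u_h,\ R^w_h,\ H_h(K^0)\preceq\Gamma I.$$

By backward induction, such a game has a Nash equilibrium $(K^*,L^*)$ with $0\preceq P_h^*\preceq P_h(K^0)$ [6]. Define
$$\operatorname{Gap}(K)=\sup_L\mathcal G(K,L)-\mathcal G(K^*,L^*)\in[0,\infty].$$
Taking $L=L^*$ and completing the square in (3.1) shows that, for every $K$,
$$\operatorname{Gap}(K)\ge\sum_h\operatorname{Tr}\big((K_h-K_h^*)^\top R^u_h(K_h-K^*_h)\big). \tag{3.3}$$

**Policy gradients.** The natural gradients in $K$ and $L$, normalized as in [1], have blocks
$$F_h(K,L)=R_h^uK_h-B_h^\top P_{h+1}\bar A_h,\qquad E_h(K,L)=-R^w_hL_h-D_h^\top P_{h+1}\bar A_h.$$

## 4. Nested and Single-Loop NPG Algorithms

### 4.1. Exact nested NPG algorithm

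At outer iteration $t$, start from $L=0$ and repeat $L\leftarrow L+\tau_1E(K^t,L)$ a total of $T_{in}$ times. Call the result $L^t$, and set $K^{t+1}=K^t-\tau_2F(K^t,L^t)$.

### 4.2. Exact single-loop NPG algorithm

Starting from $K^0$ and $L^0=0$, set
$$L^{t+1}=L^t+\tau_1E(K^t,L^t),\qquad K^{t+1}=K^t-\tau_2F(K^t,L^t). \tag{4.1}$$
Throughout, $\tau=\max\{\tau_1,\tau_2\}$, $\tau'=\min\{\tau_1,\tau_2\}$ and $\kappa=\tau/\tau'$. We also study the flow from the same initial point,
$$\dot L=\tau_1E(K,L),\qquad\dot K=-\tau_2F(K,L),\qquad\text{normalized by }\tau=1. \tag{4.2}$$
Given the later stages, each stage of (4.2) solves a linear differential equation. The flow therefore exists for all time. On bounded time intervals it is the limit of (4.1) as the stepsizes vanish at a fixed ratio.

## 5. Lower Bounds and Iteration Complexity

We first construct the hard games and show that they turn a small overshoot into a large one. We then turn a large overshoot into a long delay. Until Theorem 5.9, all discrete stepsizes lie in $(0,1/2]$.

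### 5.1. The hard games

All games in this section are scalar, and at most one player is active at each stage. An inactive player has input coefficient $0$, weight $1$ and gain $0$. We list stages **backward in time**, so a stage has *input* $p=P_{h+1}$ and *output* $p'=P_h$.

A stage has parameters $(A,b,R,Q)$, where $b$ is the square of the active player's input coefficient and $R$ is that player's weight. In terms of the closed-loop coefficient $a=\bar A_h$, equations (3.1) and (4.1) read
$$\begin{aligned}
\text{min-stage:}\quad&p'=Q+a^2p+\tfrac Rb(a-A)^2,&&a^+=a+\tau_2\big(R(A-a)-bpa\big),\\
\text{max-stage:}\quad&p'=Q+a^2p-\tfrac Rb(a-A)^2,&&a^+=a+\tau_1\big(R(A-a)+bpa\big).
\end{aligned}$$
Since $L^0=0$, every max-stage must start at $a(0)=A$.

Fix a sufficiently small absolute constant $r_0>0$, and put
$$\omega=\frac{\tau}{400},\quad\alpha=r_0\tau',\quad\rho=\frac\alpha\omega=\frac{400r_0}{\kappa},\quad\Lambda=\ln\frac1\rho,\quad\ell=\lceil4\Lambda\rceil,\quad q=\lfloor N/3\rfloor.$$
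Whenever we use that $\rho$ is small or $\Lambda$ is large, this is a condition on $r_0$ alone.

**Two versions with the same dynamics.** We use version I if $\tau_1\ge\tau_2$ and version II otherwise. For $\mu\in[1/2,1)$, let $\sigma=1-\mu^2$ and define the following stages.

| Stage | Version I | Version II | $a(0)$ |
|---|---|---|---|
| $\mathrm{Fast}(\mu,r)$ | max, $(\mu,\ r\sigma,\ r,\ 0)$ | min, $(1/\mu,\ r\sigma,\ r\mu^2,\ 0)$ | $\mu$ |
| $\mathrm{Slow}$ | min, $(1,\ r_0,\ r_0,\ 1/2)$ | max, $(1/2,\ r_0,\ 2r_0,\ 0)$ | $1/2$ |

Let $v=p$ in version I and $v=1-p$ in version II. Substitution gives, in both versions,
$$\mathrm{Fast}:\quad v'=g(a,v):=a^2v-\frac{(a-\mu)^2}{\sigma},\qquad a^+=a+r\tau(\mu-a+\sigma va), \tag{5.1}$$
$$\mathrm{Slow}:\quad v'=\tfrac12+a^2v+(a-1)^2,\qquad a^+=a+\alpha(1-a-va). \tag{5.2}$$
For these stages, "input" and "output" refer to $v$ and $v'$. We also have
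$$g(a,v)-1=a^2(v-1)-(1-\mu a)^2/\sigma. \tag{5.3}$$
Thus $v=1$, $a=1/\mu$ is an equilibrium of a fast stage, at which deviations of $v$ are multiplied by $1/\mu^2>1$.

**Layout.** Let $Q_N=1$. The game consists of the following blocks.

1. *Clock.* A max-stage $(1/2,\ 3r_0/4,\ r_0,\ 0)$ is followed by a min-stage $(1,r_0,r_0,0)$ with $a(0)=1$. Then comes a stage with $A=B=D=0$, and with $Q=1$ in version I or $Q=0$ in version II. It outputs the constant $v=1$.
2. *Trigger.* One stage $\mathrm{Fast}(1/2,1/400)$ is followed by $\mathrm{Slow}$. The output is $v_0$.
3. *Amplifier.* Stages $j=1,\dots,\ell$ are $\mathrm{Fast}(1/2,1)$.
4. *Boosters.* For $i=1,\dots,q$, stage $j=\ell+i$ is $\mathrm{Fast}(\mu_j,1)$ with $\sigma_j=2^{-i-1}$.
5. *Final block.* For (4.1) we use a *cascade* of $q$ min-stages $(0,b_i,1,0)$. Their initial gains are $1/2$, and the $b_i$ are independent and uniform on $[1,2]$. For (4.2) we use one *readout*, the min-stage $(1,1,1,0)$ with $a(0)=1$.

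We write $a_j$ and $v_j$ for the coefficient and output of stage $j$. If $\kappa\le2^{N/10}$, then $\ell\le0.28N+O(1)$, so there are at most $N$ stages for large $N$. We pad with stages having $A=B=D=Q=0$. If $\kappa>2^{N/10}$, we keep only the clock and the padding. The construction depends on the stepsizes only through $\tau_1/\tau_2$.

**Lemma 5.1.** *These games belong to $\mathcal C(\Gamma_0)$ with $\Gamma_0=4/r_0$. Along (4.1), $\operatorname{Gap}(K^t)\ge1/36$ for all $t\le1/(3\alpha)$.*

*Proof.* We check that $P_h(K^0)\in[0,1]$ and that all margins are at least $r_0/4$. The two active clock stages have value $1$, and the first has margin $r_0/4$.

In version I, all values in blocks 2–4 equal $1$, and the fast stages have margins $r\mu^2\ge1/1600$. In version II, a fast stage maps $p$ to $\mu^2p+1-\mu^2$. The slow stage maps $p$ to $p/(4-2p)$, with margin $r_0(2-p)$. Finally, a cascade stage maps $p$ to $(1+b_ip)/4$, and the readout maps $p$ to $p$. The other bounds in Definition 3.1 are immediate.

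The first clock stage outputs $p(t)=1-\frac34(1-r_0\tau_1/4)^{2t}$. The second obeys $a^+=a+r_0\tau_2(1-(1+p)a)$, stays in $[1/2,1]$, and has equilibrium value $1/2$. We claim that $a(t)\ge2/3$.

For $t\le1/(3r_0\tau_1)$ we have $p\le1/2$, so the update preserves $a\ge2/3$. For $t\le1/(3r_0\tau_2)$ the claim holds because $a$ falls by at most $r_0\tau_2$ per step. Inequality (3.3) now gives $\operatorname{Gap}\ge(a-1/2)^2\ge1/36$. ∎

### 5.2. Loss of implicit regularization

Assume $\kappa\le 2^{N/10}$, and set
$$t_1=\lceil2000\Lambda/\tau\rceil,\qquad t_2=\lceil2101\Lambda/\tau\rceil,\qquad t_3=\lfloor2200\Lambda/\tau\rfloor.$$
The slow stage starts at its equilibrium, but it is displaced while the fast stage converges. It returns slowly, and in the meantime its output overshoots.

**Lemma 5.2** (Overshoot). *The output $v_0$ is nonnegative and nondecreasing on $[0,t_3]$. On $[t_1,t_3]$ it satisfies $v_0\ge1+\eta$, where $\eta=\rho^2/100$.*

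*Proof.* By (5.1) and (5.3), the input of the slow stage is $1-\nu(t)$, where $\nu(t)=\frac34(1-\omega/4)^{2t}$. With $z=a-1/2$, equation (5.2) becomes
$$z^+=(1-2\alpha)z+\alpha\nu a,\qquad z(0)=0,\qquad v_0-1=2z^2-a^2\nu.$$
Since $\sum_t\nu(t)\le3/\omega$, induction gives $0\le z\le3\rho$ and $a\in[1/2,1]$.

On $[t_1,t_3]$ we have $5\Lambda\le\omega t\le5.5\Lambda$. Hence $(1-2\alpha)^t\ge1-11\rho\Lambda\ge1/2$ and $\nu(t)\le\rho^{5/2}$. Also $\nu(s)\ge3/8$ for $s<1/\omega$. Keeping only those times in the recursion gives $z(t)\ge3\rho/32$. Therefore $v_0-1\ge2(3\rho/32)^2-\rho^{5/2}\ge\eta$.

For monotonicity, put $\varphi=2z-\nu a$, so that $\varphi^2\le36\rho^2+\nu$. At fixed $\nu$, the output is convex in $a$ with derivative $2\varphi$, and $a^+-a=-\alpha\varphi$. Updating $a$ thus lowers $v_0$ by at most $2\alpha\varphi^2$. Updating $\nu$ then raises it by at least $\omega\nu/16$. Consequently,
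$$v_0^+-v_0\ge\omega\big(\nu/16-2\rho\nu-72\rho^3\big).$$
This is nonnegative for $t\le t_3$, where $\nu\ge\frac34e^{-0.51\omega t}\ge\frac34\rho^{2.81}$. Finally, $v_0\ge1/2$ by (5.2). ∎

**Lemma 5.3** (Monotonicity). *Suppose the input $v$ of $\mathrm{Fast}(\mu,1)$ is nonnegative and nondecreasing on a time interval starting at $0$. Then $a$ and $v'$ are nondecreasing there, and $v'(t)\ge g(\hat a,v(t))$ for every $\hat a\in[\mu,a(t)]$. In particular, $v'\ge\mu^2v\ge0$.*

*Proof.* Let $\psi_t(\hat a)=\mu-\hat a+\sigma v(t)\hat a=\frac\sigma2\partial_{\hat a}g(\hat a,v(t))$. We have $\psi_t(\mu)\ge0$ for every $t$. If $a\ge\mu$ and $\psi_t(a)\ge0$, then $a^+\ge a$ and
$$\psi_{t+1}(a^+)\ge\psi_t(a^+)=(1-\tau+\tau\sigma v(t))\,\psi_t(a)\ge0.$$
By induction these inequalities hold throughout. As $\psi_t$ is affine, $g(\cdot,v(t))$ is nondecreasing on $[\mu,a(t+1)]$. Since $g$ is also nondecreasing in $v$, the claims follow. ∎

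By Lemma 5.2, this applies on $[0,t_3]$ to every amplifier and booster stage.

**Lemma 5.4** (Amplification). *We have $v_\ell\ge2^{10}$ on $[t_2,t_3]$.*

*Proof.* For $1\le j\le\ell$, let $d_j=2-\min\{a_j,2\}\in[0,3/2]$. Write $y_j=v_j-1$. Lemma 5.3 and (5.3) give
$$y_j\ge(2-d_j)^2y_{j-1}-d_j^2/3,\qquad\text{and hence}\qquad y_j^-\le4y_{j-1}^-+d_j/2. \tag{5.4}$$
The update (5.1) is nondecreasing in $a$. Applying it at $\min\{a_j,2\}$ yields
$$d_j(t+1)\le(1-\tau/4)\,d_j(t)+\tfrac32\tau\,y_{j-1}^-(t).$$

We claim that $d_j(t)\le12^jU(t)$ on $[t_1,t_3]$, where $U(t)=(1-\tau/8)^{t-t_1}$. This is clear at $t_1$. If it holds at $t$, then $y_0^-=0$ and (5.4) give $y_{j-1}^-\le12^{j-1}U(t)$. The last display then gives the claim at $t+1$.

For $t\in[t_2,t_3]$ we have $\tau(t-t_1)\ge100\Lambda$, so
$$d_j\le12^{4\Lambda+1}e^{-12.5\Lambda}\le12\rho^{5/2}\le\eta.$$
Starting from $y_0\ge\eta$, inequality (5.4) gives $y_j\ge3y_{j-1}-\eta\ge2y_{j-1}$. Thus $y_\ell\ge2^{4\Lambda}\eta\ge\rho^{-3/4}/100\ge2^{10}$. ∎

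In version I, the margin at the first booster forces $v_\ell<4$ for any robust controller. Hence $K^t\notin\mathcal K$ on $[t_2,t_3]$, even when the disturbance is $2^{N/10}$ times faster than the controller.

**Proposition 5.5** (A large value). *Let $W=\lceil\Lambda/\tau\rceil$, and suppose $\tau\ge2^{-2^{q-2}}$. Then the input $p$ of the final block satisfies $|p(t_3)|\ge e^{4W^2}$.*

*Proof.* All bounds below are asserted up to time $t_3$. Suppose a booster has input $v\ge Y\ge2/\sigma$ from some time on. Then $a^+\ge(1+\tau\sigma Y/2)a$ and $v'\ge a^2(v-1/\sigma)\ge a^2Y/2$. Since $a^2\ge\mu^2\ge1/2$, from $s$ steps later on we have
$$v'\ge\tfrac Y4\,(1+\tau\sigma Y/2)^{2s}. \tag{5.5}$$

For booster $i$, take $s=\lceil2^{-i}/\tau\rceil$. Bernoulli's inequality gives $v'\ge2^{-4i-6}Y^3$, which is at least $Y^2$ when $Y\ge2^{4i+6}$. By induction from Lemma 5.4, $v_{\ell+i}\ge Y_i:=2^{10\cdot2^i}$ from time $t_2+1/\tau+i$ on.

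Now let $i\ge1$ be minimal with $2^{2^i}\ge1/\tau$. Then $i\le q-2$ and $i\le1/\tau$, and
$$\tau\sigma_{\ell+i+1}Y_i/2\ge2^{9\cdot2^i-i-3}\ge8.$$
Apply (5.5) to booster $i+1$ with $s=W$. Its output is at least $Y'=Y_ie^{2W}/4$, and $\tau\sigma_{\ell+i+2}Y'/2\ge e^{2W}$. A second application with $s=W$ gives $v_{\ell+i+2}\ge Y'e^{4W^2}/4$.

This occurs by time $t_2+4W\le t_3$. By Lemma 5.3, the remaining boosters preserve at least the fraction $\prod_{k\ge1}(1-2^{-k-1})\ge1/2$ of this value. Since $|p|\ge v_{\ell+q}-1$ in both versions, the result follows. ∎

### 5.3. Last-iterate lower bounds

A large gain takes a long time to decay, and throughout that time it destabilizes the next stage. Repeating this gives our first main result.

**Theorem 5.6** (Lower bound in discrete time). *There are absolute constants $\Gamma_0,N_0$ with the following property. For every $N\ge N_0$ and every ratio $\tau_1/\tau_2$, there is a random scalar instance in $\mathcal C(\Gamma_0)$ such that, for each pair $\tau_1,\tau_2\in(0,1/2]$ with that ratio, the iterates (4.1) satisfy:*

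*(i) if $\kappa>2^{N/10}$, then $\operatorname{Gap}(K^t)\ge1/36$ for all $t\le2^{N/10}$;*

*(ii) if $\kappa\le2^{N/10}$, then with probability at least $0.99$,*
$$\operatorname{Gap}(K^t)\ge1/36\qquad\text{for all }t\le2^{2^{N/6}}.$$

*Proof.* Lemma 5.1 covers all $t\le1/\tau'$. This proves (i), and it proves (ii) when $\tau<2^{-2^{q-2}}$. We may therefore assume that Proposition 5.5 applies.

Let $k_i$ and $\pi_i$ be the gain and output of cascade stage $i$, and let $\pi_0$ be the input of the cascade. Then
$$k_i^+=(1-\tau_2-\tau_2b_i\pi_{i-1})k_i,\qquad\pi_i=(1+b_i\pi_{i-1})k_i^2.$$
The equilibrium gains of these stages are zero, so $\operatorname{Gap}\ge\sum_ik_i^2$ by (3.3).

*Step 1: excluding cancellations.* For $b$ uniform on $[1,2]$, real $x,y$ and $\delta\le1/2$,
$$\mathbb P\big(|x+by|<\delta\max\{|x|,|y|\}\big)\le8\delta.$$
Indeed, the event is empty if $|y|\le|x|/4$, and otherwise it implies $|b+x/y|<4\delta$.

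The sequence $\pi_{i-1}$ is independent of $b_i$. Put $\delta_{i,t}=10^{-4}i^{-2}(t+1)^{-2}$, so that $16\sum_{i,t}\delta_{i,t}<0.01$. With probability at least $0.99$, for all $i$ and $t$,
$$\begin{aligned}|1-\tau_2-\tau_2b_i\pi_{i-1}(t)|&\ge\tfrac12\delta_{i,t}\max\{1,\tau_2|\pi_{i-1}(t)|\},\\ |1+b_i\pi_{i-1}(t)|&\ge\delta_{i,t}.\end{aligned}\tag{5.6}$$
We work on this event.

*Step 2: compounding the delays.* Define
$$M_i(T)=\sum_{t<T}\ln^+\big(\tau_2|\pi_i(t)|\big),\qquad T_0=2201W,\qquad T_i=\lceil T_{i-1}^{3/2}\rceil.$$
We prove by induction that $M_i(T_i)\ge T_i^{7/4}$. Note that $T_0>t_3$ and $\ln(1/\tau_2)\le\ln(\kappa/\tau)\le2W$. Since $W\ge\Lambda$ is large, Proposition 5.5 gives $M_0(T_0)\ge4W^2-2W\ge T_0^{7/4}$.

Assume the claim for $i-1$, and write $T=T_{i-1}$. Then $T\ge i$, so $\ln(2/\delta_{i,s})\le6\ln T$ for all $s<T_i$. For $T\le t<T_i$, the bounds (5.6) give
$$\ln|k_i(t)|\ge M_{i-1}(T)-\ln2-6T^{3/2}\ln T\ge\tfrac34T^{7/4}, \tag{5.7}$$
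$$\ln\big(\tau_2|\pi_i(t)|\big)\ge\tfrac32T^{7/4}-6\ln T-2W\ge T^{7/4}.$$
Therefore $M_i(T_i)\ge(T_i-T)T^{7/4}\ge T^3\ge T_i^{7/4}$, which completes the induction.

*Step 3: conclusion.* By (5.7), the gap is at least $1$ for $T_0\le t<T_q$. Lemma 5.1 covers $t<T_0$, because $\alpha T_0\le12\rho\Lambda\le1/3$. Finally, $T_q\ge2^{(3/2)^q}>2^{2^{N/6}}$ for large $N$. ∎

The cascade uses the fact that a fixed step is too long for a sufficiently large curvature. The next result shows that the slowdown is not an artifact of discretization.

**Theorem 5.7** (Lower bound in continuous time). *For every $N\ge N_0$ and every ratio $\tau_1/\tau_2$ with $\kappa\le2^{N/10}$, there is a deterministic scalar instance in $\mathcal C(\Gamma_0)$ on which the flow (4.2) satisfies $\operatorname{Gap}(K(t))\ge1/36$ for some $t\ge\operatorname{tow}(\lfloor N/4\rfloor)$.*

*Proof.* Use the game with the readout, and let $J=\ell+q$. For $1\le j\le J$, the flow is $\dot a_j=\mu_j-a_j+\sigma_jv_{j-1}a_j$. It keeps $a_j$ positive. Substituting it into (5.1) gives the identity
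$$\sigma_jv_j=\frac{d}{dt}\frac{a_j^2}2+\mu_j(a_j-\mu_j). \tag{5.8}$$
Integrate $\frac{d}{dt}\ln a_{j+1}\ge-1+\sigma_{j+1}v_j$ using (5.8). Since $\sigma_{j+1}/\sigma_j\in[1/3,1]$ and $\mu_j\in[1/2,1]$, for all $t\ge0$ and $j<J$ we obtain
$$\ln a_{j+1}(t)\ge\frac{a_j(t)^2}6+\frac16\int_0^ta_j-2t-2. \tag{5.9}$$

*Step 1: a large gain at a late time.* Let $s=2200\Lambda$. Letting the stepsizes vanish in Lemma 5.4 gives $v_\ell\ge2^{10}$ on $[2101\Lambda,s]$. There $\dot a_{\ell+1}\ge255a_{\ell+1}$, so $a_{\ell+1}\ge e^\Lambda$ on $[s-1,s]$.

On this last interval, (5.9) gives $a_{j+1}\ge e^{a_j}$ whenever $a_j\ge e^\Lambda$. Hence $\int_0^sa_{J-1}\ge\operatorname{tow}(q-1)$. Put $T=\operatorname{tow}(q-1)/24$, which exceeds both $s$ and $\operatorname{tow}(\lfloor N/4\rfloor)$ for large $N$. Then (5.9) gives $a_J(T)\ge e^T$.

*Step 2: recovery takes logarithmic time.* The trigger equations in Lemma 5.2 become $\nu=\frac34e^{-\omega t/2}$ and $\dot z=-2\alpha z+\alpha\nu a$. Thus $0\le z\le4\rho e^{-2\alpha t}$ and $|v_0(t)-1|\le e^{-\alpha t}$. As $\alpha\ge r_02^{-N/10}$, this is at most $100^{-N}$ for $t\ge T$.

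With $y_j=v_j-1$ and $e_j=a_j-1/\mu_j$, we have
$$\dot e_j=-(\mu_j^2-\sigma_jy_{j-1})e_j+\sigma_jy_{j-1}/\mu_j.$$
By induction on $j$, both $e_j$ and $y_j$ tend to zero. So
$$Z=\max_{1\le j\le J}\ \sup_{t\ge T}a_j(t)\ge e^T$$
is finite and attained.

Suppose $|y_{j-1}|\le\zeta$ from a time $t'\ge T$ on, where $100^{-N}\le\zeta\le10^{-N}$. Then $|e_j(t)|\le Ze^{-(t-t')/8}+16\zeta$. After a further time $8\ln(Z/\zeta)\le16\ln Z$, we have $|e_j|\le17\zeta$ and $a_j\le3$. By (5.3), we then also have $|y_j|\le9\zeta+289\zeta^2/\sigma_j\le10\zeta$.

Apply this successively with $\zeta=10^{j-1}100^{-N}$. It follows that every $a_j$ is at most $3$ from time $S:=(\ln Z)^2\ge T+16N\ln Z$ on.

*Step 3: the recovery displaces the controller.* By Step 2, $a_j(t_0)=Z$ for some $j$ and some $t_0\in[T,S]$. If $j<J$, then (5.9) gives $\ln a_{j+1}(t_0)\ge Z^2/6-2S-2>\ln Z$, which is impossible. So $j=J$, and (5.8) yields
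$$\sigma_J\int_{t_0}^Sv_J\le\frac{9-Z^2}2+ZS\le-\frac{Z^2}3.$$
In both versions, the input $p$ of the readout therefore satisfies $\big|\int_{t_0}^Sp\,\big|\ge Z^2/4$.

The readout obeys $\dot a=\tau_2(1-a-pa)$, and its equilibrium value $1/(1+p^*)$ lies in $[1/2,1]$. If the gap were below $1/36$ throughout $[t_0,S]$, then (3.3) would confine $a$ to $[1/3,7/6]$. Integrating $p=1/a-1-\tau_2^{-1}\frac d{dt}\ln a$ would give $\big|\int_{t_0}^Sp\,\big|\le2S+2\kappa<Z^2/4$, a contradiction. ∎

### 5.4. Short inner loops and upper bounds

One might instead keep the inner loop and fix its length, as in the experiments of [1]. In the worst case, that length must grow with the horizon.

**Proposition 5.8.** *For every $N\ge5$ there is a scalar instance in $\mathcal C(4)$ such that, for all $\tau_1,\tau_2\in(0,1/2]$ and $T_{in}\le N$, the algorithm of Section 4.1 satisfies $\operatorname{Gap}(K^t)\ge1/36$ for every $t$.*

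*Proof.* Take $Q_N=1$, then $N-1$ stages $\mathrm{Fast}(1/2,1)$ in version I, and then the readout. Let $p_1,\dots,p_{N-1}$ be the outputs at the end of an inner loop. They are positive by Lemma 5.3, and
$$1/p_1-1\ge1-p_1=\tfrac34(1-\tau_1/4)^{2T_{in}}\ge\tfrac34\,2^{-N}.$$
For $p\in[0,1]$ we have $\max_ag(a,p)=p/(4-3p)$. Hence $1/p_{j+1}-1\ge4(1/p_j-1)$. It follows that $1/p_{N-1}-1\ge\frac342^{N-4}\ge1$, that is, $p_{N-1}\le1/2$.

The readout update therefore preserves $a\ge2/3$, while its equilibrium value is $1/2$. Apply (3.3). ∎

**Theorem 5.9** (Upper bounds). *For every $\Gamma$ there are $\bar\tau,C>0$ such that the following hold on $\mathcal C(\Gamma)$, in all dimensions and for all $\epsilon\in(0,1]$.*

*(a) Nested NPG with $\tau_1=\tau_2=\bar\tau$ and suitable $T,T_{in}\le C(N+\ln(m/\epsilon))$ satisfies $K^0,\dots,K^T\in\mathcal K$ and $\operatorname{Gap}(K^T)\le\epsilon$.*

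*(b) With $\tau_1=\bar\tau$ and a suitable $\tau_2$ depending only on $\Gamma,N,m,\epsilon$, iteration (4.1) satisfies $\operatorname{Gap}(K^T)\le\epsilon$ for some $T\le C^N(m/\epsilon)^3$.*

*(c) For all $\tau_1,\tau_2\in(0,\bar\tau]$, iteration (4.1) satisfies $\operatorname{Gap}(K^t)\le\epsilon$ whenever*
$$t\ge(C/\tau')^{4^N}+(C/\tau')\ln(m/\epsilon).$$
*For $N\ge C$ and $\kappa\le2^{N/10}$, the flow (4.2) does so whenever $t\ge\operatorname{tow}(2N)+C\kappa\ln(m/\epsilon)$.*

See Appendix A for the proof.

**Remark 5.10.** Consider scalar games in $\mathcal C(\Gamma_0)$ and a fixed accuracy below $1/36$. Our results give the following worst-case costs.

| Method | Gradient evaluations or settling time |
|---|---|
| Nested NPG | $O(N^2)$ |
| Single-loop NPG, best constant stepsizes in $(0,1/2]$ | $2^{\Theta(N)}$ |
| Single-loop NPG, small stepsizes independent of $N$ | $2^{2^{\Theta(N)}}$ |
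| NPG flow with $\kappa\le2^{N/10}$ | $\operatorname{tow}(\Theta(N))$ |

By part (c), the single loop with small stepsizes enjoys an $O(\log(1/\epsilon))$ last-iterate guarantee, just as the nested algorithm does in [1]. A guarantee stated only in terms of $\epsilon$ therefore cannot distinguish the two. Part (c) also shows that apparent divergence of (4.1) with small stepsizes is only a transient on this class.

## 6. Conclusion

We showed that replacing the inner loop of [1] by simultaneous constant-step updates turns a polynomial dependence on the horizon into at least an exponential one. Without an exponential timescale separation, the dependence is doubly exponential in discrete time and a tower in continuous time.

The lower bounds concern the specific algorithms of Section 4. The hard games are time-varying and have $Q_h=0$ at most stages, as [1] permits. The absolute constants $\Gamma_0$ and $N_0$ are very large and have not been optimized. It remains open whether (a) similar bounds hold for time-invariant games or uniformly positive $Q_h$, (b) clipping or adaptive stepsizes make the single loop polynomial on $\mathcal C(\Gamma)$, and (c) the $O(N^2)$ bound for nested NPG is tight.

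## Appendix A. Proof of Theorem 5.9

Here $c,C>0$ depend only on $\Gamma$ and may change between occurrences. "Bounded" refers to the operator norm of each block, with a bound depending only on $\Gamma$. Discrete stepsizes are at most a small $\bar\tau=\bar\tau(\Gamma)\le1/2$.

### A.1. Auxiliary results

Following [1], consider the set
$$\mathcal K'=\{K\in\mathcal K:\ P_h(K)\preceq P_h(K^0)+(2\Gamma^3)^{-1}I\ \text{ for all }h\}.$$
It contains $K^0$ and $K^*$, and its margins are at least $1/(2\Gamma)$. On this set $P(K)$ is bounded. So is $K$, since $K_h^\top R^u_hK_h\preceq P_h(K)$, and hence so is $L(K)$.

For a large constant $\lambda=\lambda(\Gamma)$, define $|X|=\max_h\lambda^h\|X_h\|$. If $Y_N=0$ and $\|Y_h\|\le C\|Y_{h+1}\|+C\|X_h\|$, then $|Y|\le2C|X|$ for $\lambda\ge2C$. Moreover, the shifted sequence $(Y_{h+1})_h$ has norm at most $|Y|/\lambda$.

**Inner steps.** Write $\mathcal I_K(L)=L+\tau_1E(K,L)$ and $\hat H_h=R^w_h-D_h^\top P_{h+1}(K,L)D_h$. Fix $K\in\mathcal K'$.

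The difference $P(K,\mathcal I_K(L))-P(K,L)$ solves a Lyapunov recursion with source $E_h^\top(2\tau_1I-\tau_1^2\hat H_h)E_h$. This source is positive semidefinite whenever $P(K,L)\succeq0$. Thus the inner iterates from zero satisfy
$$0\preceq P_h(K,L)\preceq P_h(K)\quad\text{for all }h, \tag{A.1}$$
and consequently $(2\Gamma)^{-1}I\preceq\hat H_h\preceq\Gamma I$. They are bounded, because
$$L_h^+=(I-\tau_1\hat H_h)L_h-\tau_1D_h^\top P_{h+1}(A_h-B_hK_h).$$
Let $C_0$ bound these iterates and $L(K)$, uniformly over $K\in\mathcal K'$.

Now let $K,K'\in\mathcal K'$, let $L,L'$ be bounded by $C_0+1$, and suppose that $(K,L)$ satisfies (A.1). Use $\Delta$ for the difference between primed and unprimed quantities. Subtracting the recursions (3.1) gives $|\Delta P|\le C(|\Delta K|+|\Delta L|)$. Also,
$$\Delta E_h=-\hat H_h\Delta L_h+D_h^\top P_{h+1}B_h\Delta K_h-D_h^\top\Delta P_{h+1}\bar A_h'.$$
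The last term gains the factor $1/\lambda$. For large $\lambda$, we conclude that
$$|\mathcal I_{K'}(L')-\mathcal I_K(L)|\le(1-c\tau_1)|\Delta L|+C\tau_1|\Delta K|. \tag{A.2}$$
In the same way, $|\Delta F|\le C(|\Delta K|+|\Delta L|)$.

**Outer steps.** Recursion (3.2) is Lipschitz at each stage when the gains and values are bounded and the margin is at least $1/(4\Gamma)$. Hence, for $K,K'\in\mathcal K'$,
$$|P(K')-P(K)|+|L(K')-L(K)|\le C|K'-K|. \tag{A.3}$$
If $K\in\mathcal K'$ and $|K'-K|\le c$, backward induction shows that $K'\in\mathcal K$ and that (A.3) still holds. In particular, $\operatorname{Gap}(K)\le Cm|K-K^*|$ whenever $K\in\mathcal K'$ or $|K-K^*|\le c$.

Let $\mathcal O(K)=K-\tau_2F(K,L(K))$ for $K\in\mathcal K'$. We have
$$F_h(K,L(K))=R^u_hK_h-B_h^\top\widetilde P_{h+1}(A_h-B_hK_h).$$
With $\widetilde P_{h+1}$ held fixed, this step decreases (3.2) in the semidefinite order. The map $P\mapsto\widetilde P$ is monotone. Backward induction therefore gives $P(\mathcal O(K))\preceq P(K)$ and $\mathcal O(K)\in\mathcal K'$, which is the IR property of [2]. Furthermore,
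$$F_h=(R^u_h+B_h^\top\widetilde P^*_{h+1}B_h)(K_h-K^*_h)-B_h^\top(\widetilde P_{h+1}-\widetilde P^*_{h+1})(A_h-B_hK_h).$$
The second term again gains $1/\lambda$, so $|\mathcal O(K)-K^*|\le(1-c\tau_2)|K-K^*|$.

Finally, consider $T=\lceil C(N+\ln(m/\epsilon))/\tau_2\rceil$ inexact steps, with each $L^t$ bounded by $C_0+1$. Each step differs from $\mathcal O(K^t)$ by at most $C\tau_2|L^t-L(K^t)|$. By (A.3), it raises each value matrix by at most a constant times that amount. The iterates thus remain in $\mathcal K'$ as long as the partial sums obey
$$\tau_2\sum_{t<T}|L^t-L(K^t)|\le c\epsilon/m. \tag{A.4}$$
In that case the contraction of $\mathcal O$, together with $|K^0-K^*|\le C\lambda^N$, gives $\operatorname{Gap}(K^T)\le\epsilon$.

### A.2. Proofs of the three bounds

*Part (a).* Apply (A.2) with reference point $L(K^t)$. This gives $|L^t-L(K^t)|\le C\lambda^N(1-c\bar\tau)^{T_{in}}$. Condition (A.4) then holds for $T_{in}=\lceil C(N+\ln(m/\epsilon))\rceil$.

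*Part (b).* Let $\tau_2=(\epsilon/m)^2C_1^{-N}$, with $C_1$ large. We show by induction on $t\le T$ that $K^t\in\mathcal K'$ and that $L^t$ is bounded by $C_0+1$.

While this holds, $|K^{t+1}-K^t|\le C\lambda^N\tau_2$. Then (A.2) and (A.3) give
$$|L^t-L(K^t)|\le C\lambda^N\big((1-c)^t+\tau_2\big). \tag{A.5}$$
The partial sums in (A.4) are therefore at most $C\lambda^N\tau_2(1+\tau_2T)\le c\epsilon/m$. Hence $K^{t+1}\in\mathcal K'$, and (A.5) extends to $t+1$.

It remains to bound $L^{t+1}$. If $t+1\ge C_2N$, for a suitable constant $C_2$, the right side of (A.5) is at most $1$. Otherwise, use (A.2) to compare $L^{t+1}$ with the inner iterate $\mathcal I_{K^0}^{t+1}(0)$. The two differ by at most $CN\lambda^N\tau_2\le1$. This completes the induction, and $T\le C^N(m/\epsilon)^3$.

*Part (c).* Fix a stage $h$. Let $X$ stack $K_h-K_h^*$ above $L_h-L_h^*$, and set
$$V=[B_h\ \ D_h],\quad M=\operatorname{diag}(R^u_h,-R^w_h)+V^\top P^*_{h+1}V,$$
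$$\mathsf J=\operatorname{diag}(I,-I),\quad\mathsf T=\operatorname{diag}(\tau_2I,\tau_1I).$$
With $\Pi_h=P_h-P_h^*$, we have
$$X^+=X-\mathsf{TJ}\big(MX-V^\top\Pi_{h+1}\bar A_h\big),\qquad\Pi_h=X^\top MX+\bar A_h^\top\Pi_{h+1}\bar A_h.$$

The symmetric part of $\mathsf JM$ is at least $\Gamma^{-1}I$. Let $\theta=\tau'/(4\Gamma)$. For every vector $z$ and small $\bar\tau$,
$$\|\mathsf T^{-1/2}(z-\mathsf{TJ}Mz)\|^2\le\|\mathsf T^{-1/2}z\|^2-\|z\|^2/\Gamma\le(1-4\theta)\|\mathsf T^{-1/2}z\|^2.$$
Therefore $x=\|\mathsf T^{-1/2}X\|$ and $\delta_h=\|\Pi_h\|$ satisfy $x(0)\le C/\sqrt{\tau'}$ and
$$x^+\le(1-2\theta)x+C\delta_{h+1}(1+x),\qquad\delta_h\le Cx^2+C(1+x)^2\delta_{h+1}.$$

Suppose $\delta_{h+1}(t)\le e^{\beta-\theta t}$ for all $t$, with $\beta\ge1/\theta$. Then $\hat x(t)=e^{\theta t}x(t)$ satisfies $\hat x^+\le(1-\theta)(1+C\delta_{h+1})\hat x+Ce^\beta$. It follows that
$$\hat x(t)\le\big(x(0)+Ce^\beta/\theta\big)\prod_{s\ge0}\big(1+Ce^{\beta-\theta s}\big)\le e^{C\beta^3},$$
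because the logarithm of the product is at most $C\beta^2/\theta$. Thus $\|X(t)\|$ and $\delta_h(t)$ are both at most $e^{C\beta^3-\theta t}$.

Start from $\delta_N=0$ and $\beta=1/\theta$, and iterate over the $N$ stages. This gives
$$|K^t-K^*|\le\lambda^Ne^{\beta_0-\theta t},\qquad\beta_0\le(C/\tau')^{3^N}.$$
The discrete claim follows from the bound on the gap after (A.3).

For the flow, the same calculation gives $\dot x\le-2\theta x+C\delta_{h+1}(1+x)$ in the sense of upper right derivatives, with no smallness condition. The product is replaced by $\exp(Ce^\beta/\theta)$, so each stage replaces $\beta$ by at most $e^{C\beta}$. After rescaling $\beta$ by a constant, this map is dominated by $\beta\mapsto e^\beta$. The initial value is at most $C2^{N/10}$, so $\beta_0\le\operatorname{tow}(2N-1)$ for large $N$. This gives the stated time. ∎
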